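# Smooth Kernel Regression with Stationary Near Epoch Dependent Errors: The Threshold for Normality without a Variance Condition

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(i/n)+\varepsilon_i$, $i=1,\dots,n$, and let $g_n(x)$ be a kernel estimator of $g$ at an interior point, with a compactly supported $C^\infty$ kernel. The errors are strictly stationary and nondegenerate, have a moment of order above two, and are near epoch dependent with numbers $O(\mu_m)$, where $\log(1/\mu_m)$ is convex in $\log m$. The underlying sequence is $\phi$-mixing at any rate, or $\alpha$-mixing faster than every power. With no lower bound assumed on its variance, $g_n(x)$ is proved to be asymptotically normal whenever $\sum m^{-2}\log(1/\mu_m)=\infty$. For causal errors, $\sum m^{-3/2}\log(1/\mu_m)=\infty$ suffices. Under a further condition, met by the usual bump kernel with a power bandwidth, both series conditions and the $\alpha$-mixing rate are best possible: when one fails, there are bounded errors in the corresponding class for which no centering and scaling gives a normal limit. In particular, the normality theorem of Fan (1990) is false as stated, and no polynomial size repairs it.

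## 1. INTRODUCTION AND DEFINITIONS

Let $g$ be a bounded function on $[0,1]$, observed through
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n.$$
Fix $x\in(0,1)$, a kernel $K$ and bandwidths $h_n>0$, and write $N=N_n=nh_n$. We study
$$g_n(x)=\sum_{i=1}^nW_{ni}Y_i,\qquad W_{ni}=\frac1N\int K\Big(\frac{nx-i+y}{N}\Big)\,\nu(dy).\tag{1}$$
Here $\nu$ is either the point mass at $0$ (Priestley–Chao weights) or the uniform law on $[0,1]$ (Gasser–Müller weights).

Georgiev [8] proved asymptotic normality of general weighted estimators for independent errors. Fan [6, Theorem 3.1] stated an extension to errors that are near epoch dependent on a mixing sequence, with polynomial sizes tied to the bandwidth. That statement is unusual in assuming no lower bound on $\operatorname{Var}g_n(x)$. The bound is taken instead from Theorem 2.6 of [6], which asserts that the variance is asymptotically the same as for independent errors. This is incorrect, as first differences of i.i.d. variables show. In its proof, the bound for the term $I_2$ is $O(1)$ but not $o(1)$.

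The later theorems of Roussas, Tran and Ioannides [18], Peligrad and Utev [16] and de Jong [4] require, in the present setting, that $\sum_iW_{ni}^2=O(\operatorname{Var}g_n(x))$. Under that condition [4] needs near epoch dependence only of size $-1/2$. Linear processes are treated in [20], and by Robinson [17], who allows the spectral density a zero of power type. For smooth statistics of random measures, Krishnapur and Yogeshwaran [13] describe the possible orders of the variance, and they prove normality for point processes whose correlations satisfy certain identities. Flimmel and Lotz [7] obtain normality with nongrowing variance for decorated lattices.

We ask what rate of near epoch dependence makes Fan's conclusion true for all stationary errors, with no variance condition. To our knowledge neither a sufficient rate nor a matching example was known. For smooth kernels and regular $\mu_m$, as specified below, the answer is
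$$\sum_{m\ge1}\frac{\log(1/\mu_m)}{m^{\gamma}}=\infty,\tag{2}$$
with $\gamma=2$ in general and $\gamma=3/2$ for causal errors. Thus $e^{-m/\log m}$ is fast enough and $e^{-m/\log^2m}$ is not. For causal errors, $e^{-\sqrt m}$ is fast enough and $e^{-m^{0.49}}$ is not.

The two cases of (2) are the classical conditions for quasi-analyticity on the line and in the disc [19, 3, 12]. They enter because a smooth kernel absorbs any finite amount of differencing in the errors, and (2) rules out an infinite amount. When (2) fails, we build errors from independent layers, each of which dominates the estimator at one sample size through a few rare shocks.

Section 2 proves sufficiency and Section 3 constructs the examples. We first fix the terminology. A sequence is *rapidly decreasing* if it is $O(m^{-k})$ for every $k$. The letters $c,C$ denote positive constants that may change from line to line.

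**Definition 1.1.** A *base* is a strictly stationary sequence $(V_i)_{i\in\mathbb Z}$ of random vectors. Put $\mathcal G_j^k=\sigma(V_j,\dots,V_k)$. The mixing coefficients are
$$\alpha_m=\sup|P(G\cap H)-P(G)P(H)|,\qquad \phi_m=\sup|P(H\mid G)-P(H)|,$$
taken over $G\in\mathcal G_{-\infty}^0$ of positive probability and $H\in\mathcal G_m^\infty$. For a function $\eta$ of the base, $\eta_i=U^i\eta$ denotes its shift by $i$, and $\Delta=I-U^{-1}$.

**Definition 1.2.** An *error sequence* is a sequence $\varepsilon_i=U^i\varepsilon_0$ with $E\varepsilon_0=0$ and $0<E|\varepsilon_0|^r<\infty$ for some $r>2$. Given $\mu_0\ge\mu_1\ge\dots>0$, it is *$\mu$-near epoch dependent* ($\mu$-NED) if
$$\|\varepsilon_0-E(\varepsilon_0\mid\mathcal G_{-m}^m)\|_2=O(\mu_m).$$
It is *causal* if $\varepsilon_0$ is $\mathcal G_{-\infty}^0$-measurable.

**Definition 1.3.** The sequence $\mu$ is *regular* if $\mu_m=e^{-\omega(m)}$ for large $m$, where $\omega:[1,\infty)\to[0,\infty)$ is nondecreasing and $\omega(e^u)$ is convex in $u$.

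**Definition 1.4.** Put $T_n=g_n(x)-Eg_n(x)$. The estimator is *asymptotically normal* if $\|T_n\|_2>0$ for large $n$ and $T_n/\|T_n\|_2$ converges in law to the standard normal. It *stays away from normality* if, along a subsequence, the Kolmogorov distance from the law of $T_n$ to the set of all normal laws is bounded away from zero.

**Remark 1.1.** By Pólya's theorem, an estimator that stays away from normality has no nondegenerate normal limit under any centering and scaling.

## 2. ASYMPTOTIC NORMALITY

**Assumptions.** (A1) $K\in C^\infty(\mathbb R)$ vanishes outside $[-1,1]$ and $\int K=1$. Also $h_n\to0$ and $N\to\infty$.

(A2) The base satisfies either (a) $\phi_m\to0$, or (b) $\alpha_m$ is rapidly decreasing.

(A3) The errors are $\mu$-NED with $\mu$ regular. Either (2) holds with $\gamma=2$, or the errors are causal and (2) holds with $\gamma=3/2$.

**Theorem 2.1.** *Under (A1)–(A3), $g_n(x)$ is asymptotically normal. There is an integer $k\ge0$, depending only on the errors, such that $N^{2k+2}\operatorname{Var}g_n(x)\to\infty$. Under (A2)(b), for some $\sigma^2>0$,*
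$$N^{2k+1}\operatorname{Var}g_n(x)\to\sigma^2\int (K^{(k)})^2.$$

The proof uses five lemmas. The first three adapt classical arguments of Leonov [14] and Ibragimov [10, Chapter 18]. The last two bound the order of differencing.

We use the standard covariance inequalities [5, Section 1.2]. If $X$ is $\mathcal G_{-\infty}^j$-measurable and $X'$ is $\mathcal G_{j+d}^\infty$-measurable, then
$$|EXX'-EX\,EX'|\le C\|X\|_p\|X'\|_q\times\begin{cases}\phi_d^{1/p},&1/p+1/q=1,\\ \alpha_d^{1-1/p-1/q},&1/p+1/q<1.\end{cases}\tag{3}$$
Since $\alpha_d\le\phi_d$, (A2) always gives $\alpha_d\to0$.

Let $P_j=E(\cdot\mid\mathcal G_{-\infty}^j)$, $Q_j=E(\cdot\mid\mathcal G_j^\infty)$ and
$$\rho_s(\eta,m)=\|\eta-P_m\eta\|_s+\|\eta-Q_{-m}\eta\|_s.$$
Let $\mathcal N$ be the class of centered functions $\eta$ of the base such that $\eta\in L^{s'}$ for some $s'>2$ and $\rho_2(\eta,m)$ is rapidly decreasing.

Given $\eta\in\mathcal N$, fix $2<s<\min(s',3)$. Interpolation between $L^2$ and $L^{s'}$ shows that $\rho_s(\eta,m)$ is rapidly decreasing. Hence, for finite sums with $|v_i|\le1$ and for $d\ge1$,
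$$\Big\|(I-P_j)\sum_{i\le j}v_i\eta_i\Big\|_s\le C,\qquad \Big\|(I-Q_{j+d})\sum_{i>j}v_i\eta_i\Big\|_s\le Cd.\tag{4}$$
Write $S_l=\eta_1+\dots+\eta_l$ and $\sigma_l=\|S_l\|_2$. Assumption (A2) is in force in all five lemmas.

**Lemma 2.2.** *If $\eta\in\mathcal N$ and $\sup_l\sigma_l<\infty$, then $\eta=\Delta\zeta$ for some $\zeta\in\mathcal N$.*

**Proof.** The averages $A_L=L^{-1}\sum_{l=1}^LU^{-l}S_l$ are bounded in $L^2$, and
$$\Delta A_L=\eta-L^{-1}(\eta_{-1}+\dots+\eta_{-L})\to\eta.$$
A weak limit point $\zeta$ of $A_L$ is therefore centered and satisfies $\Delta\zeta=\eta$. Thus
$$\zeta-\zeta_{-l}=\eta_{-l+1}+\dots+\eta_0,\qquad \zeta-\zeta_l=-S_l.$$
The base is ergodic, so the Cesàro means of both left sides tend to $\zeta$ in $L^2$. Apply $I-P_m$ to the first identity and $I-Q_{-m}$ to the second. Fatou's lemma gives $\rho_s(\zeta,m)\le\sum_{j\ge m}\rho_s(\eta,j)$, which is rapidly decreasing.

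It remains to find a moment of order above two. Put $X=P_0\zeta$ and $X'=Q_d\zeta_d$. Since $\zeta_d-\zeta=S_d$, we have $\|X-X'\|_s\le Cd$, and so
$$P(|X|>2t)\le (Cd/t)^s+P(|X|>2t,\ |X'|>t).$$
For large $t$, $P(|X'|>t)\le1/4$ uniformly in $d$.

Under (A2)(a), fix $d$ with $\phi_d\le1/4$. The last term is then at most $\frac12P(|X|>2t)$, so $P(|X|>2t)=O(t^{-s})$.

Under (A2)(b), take $d=\lceil t^\theta\rceil$, where $\theta>0$ and $s(1-\theta)>2$. The last term is at most $\frac14P(|X|>2t)+\alpha_d$, so $P(|X|>2t)=O(t^{-s(1-\theta)})$.

In both cases $X$ has a moment of order above two. So does $\zeta$, because $\zeta-X\in L^s$. ∎

**Lemma 2.3.** *If $\eta\in\mathcal N$ and $\sup_l\sigma_l=\infty$, then $\sigma_l\to\infty$. For all large powers of two $l$,*
$$\max_{k\le l}\sigma_k\le C\sigma_l,\qquad \|S_l\|_s\le C\sigma_l.$$
*Under (A2)(b), $\sigma_l^2/l\to\sigma^2>0$.*

**Proof.** Put $X=P_kS_k$ and $X'=Q_{k+d}(S_{k+l}-S_k)$. By (4), these are within $Cd$ in $L^s$ of $S_k$ and $S_{k+l}-S_k$.

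Under (A2)(a), (3) gives $|EXX'|\le C\phi_d^{1/2}\|X\|_2\|X'\|_2$. Taking $d$ large, we get for each $\delta\in(0,1)$ and all $k,l$
$$\sigma_{k+l}\ge(1-\delta)(\sigma_k^2+\sigma_l^2)^{1/2}-C_\delta.$$

Under (A2)(b), approximate $\eta_0$ by $P_{\lfloor m/3\rfloor}\eta_0$ and $\eta_m$ by $Q_{m-\lfloor m/3\rfloor}\eta_m$. Then (3) shows that $E\eta_0\eta_m$ is rapidly decreasing. Hence $\sigma_l^2=l\sigma^2+O(1)$, where $\sigma^2=\sum_{m\in\mathbb Z}E\eta_0\eta_m$ must be positive.

In either case $\sigma_l\to\infty$, the bound on $\max_{k\le l}\sigma_k$ holds, and $\liminf\sigma_{2l}/\sigma_l\ge\sqrt2$.

Now take $k=l$ and use $|u+v|^s\le|u|^s+|v|^s+C(|u|^{s-1}|v|+|u||v|^{s-1})$. Since $s-1\le2$,
$$E|X+X'|^s\le2\|S_l\|_s^s+C\sigma_l^s+C\Gamma,$$
where $\Gamma=|\operatorname{Cov}(|X|^{s-1},|X'|)|+|\operatorname{Cov}(|X|,|X'|^{s-1})|$.

Under (A2)(a), $\Gamma\le C\phi_d^{1/s}\|S_l\|_s^s$, and we fix a large $d$. Under (A2)(b), take $d=\lceil\sqrt l\,\rceil\le C\sigma_l$, so that $\Gamma\le C\alpha_d^{1-s/s'}l^s\to0$. As $2^{1/s}<\sqrt2$, both cases give
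$$\|S_{2l}\|_s\le\theta\|S_l\|_s+C\sigma_l$$
for large $l$, with a fixed $\theta<\sqrt2$. Divide by $\sigma_{2l}$ and iterate. ∎

**Lemma 2.4.** *Let $\eta$ be as in Lemma 2.3. Let $F_n$ be uniformly Lipschitz functions that vanish outside $[-2,2]$ and converge uniformly to $F\not\equiv0$. Put*
$$Z_n=\sum_iF_n\Big(\frac{nx-i}N\Big)\eta_i.$$
*If $N\to\infty$, then $\|Z_n\|_2\to\infty$ and $Z_n/\|Z_n\|_2$ is asymptotically standard normal. Under (A2)(b), $\|Z_n\|_2^2/N\to\sigma^2\int F^2$.*

**Proof.** Fix a large integer $J$. For large $n$, let $l$ be the power of two with $J\le N/l<2J$, and cut $\mathbb Z$ into consecutive blocks of length $l$. At most $8J+2$ blocks meet $[nx-2N,nx+2N]$. For the $j$th of these, let $f_j$ be the coefficient of $Z_n$ at its first index, and let $\sigma_l\xi_j$ be the sum of $\eta_i$ over it.

Put $A^2=\sum f_j^2$ and $Z_n'=\sigma_l\sum f_j\xi_j$. By Riemann summation,
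$$A^2=\frac Nl\Big(\int F^2+O(1/J)+o(1)\Big)\ge cJ.\tag{5}$$
Summation by parts in each block and Lemma 2.3 give
$$\|Z_n-Z_n'\|_2\le(8J+2)\frac{Cl}N\max_{k\le l}\sigma_k\le CJ^{-1/2}A\sigma_l.\tag{6}$$
The constants in (5) and (6) do not depend on $J$.

Keep $J$ fixed. Apply (4) at the end of block $j$, and then (3), using $\|\xi_j\|_s\le C$. This shows that the covariances
$$\operatorname{Cov}(\xi_j,\xi_{j'})\quad(j'>j),\qquad \operatorname{Cov}\big(e^{\mathrm i(t_1\xi_1+\dots+t_j\xi_j)},\,e^{\mathrm it_{j+1}\xi_{j+1}}\big)$$
are $O(\alpha_d^{1-2/s}+d/\sigma_l)$, uniformly for bounded $t_1,\dots,t_{j+1}$. Letting $n\to\infty$ and then $d\to\infty$, we see that they tend to zero. Hence $\|Z_n'\|_2/(A\sigma_l)\to1$, and
$$Ee^{\mathrm itZ_n'/(A\sigma_l)}-\prod_jEe^{\mathrm itf_j\xi_j/A}\to0.$$
Since $|Ee^{\mathrm iu\xi_j}-e^{-u^2/2}|\le C|u|^s$, the product is within $C|t|^sJ^{1-s/2}$ of $e^{-t^2/2}$. All the assertions now follow from (5), (6) and Lemma 2.3 on letting $J\to\infty$. ∎

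For $m\ge1$, let $H_m$ be the closure in $L^2$ of $L^2(\mathcal G_{-\infty}^{-m})+L^2(\mathcal G_m^\infty)$. The remote past and remote future of a mixing sequence can jointly determine the whole sequence [2]. The next lemma shows that they cannot do so additively.

**Lemma 2.5.** *Every element of $\bigcap_mH_m$ is constant.*

**Proof.** Let $G\in\mathcal G_{-k}^k$ and $m>k$. Let $X$ and $X'$ be measurable for $\mathcal G_{-\infty}^{-m}$ and $\mathcal G_m^\infty$, respectively. Two applications of (3) give
$$|E(e^{\mathrm itX}1_Ge^{\mathrm itX'})-Ee^{\mathrm itX}\,P(G)\,Ee^{\mathrm itX'}|\le C\alpha_{m-k}.$$
The same holds when $G$ is the sure event. Therefore $Z=X+X'$ satisfies
$$|E(1_Ge^{\mathrm itZ})-P(G)Ee^{\mathrm itZ}|\le C\alpha_{m-k}.$$
The constant is absolute, so this passes to all $Z\in H_m$. If $Z$ lies in every $H_m$, the left side is zero. Then $Z$ is independent of every $\mathcal G_{-k}^k$, and hence of itself. ∎

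**Lemma 2.6.** *Under (A3), $\varepsilon_0\in\mathcal N$, and $\varepsilon_0\notin\Delta^k\mathcal N$ for some $k$.*

**Proof.** By convexity $\omega(e^u)/u$ has a limit, and (2) forces it to be infinite. So $\mu$ is rapidly decreasing and $\varepsilon_0\in\mathcal N$.

Suppose that $\varepsilon_0\in\Delta^k\mathcal N$ for every $k$. Fix $m$, take any $Z\in L^2$ orthogonal to $H_m$, and put $c_j=EZ\varepsilon_j$. For $|j|>m$, the variable $\varepsilon_j$ is within $C\mu_{|j|-m}$ of $H_m$. Hence
$$|c_j|\le C\mu_{|j|-m}.\tag{7}$$
In the causal case, also $c_j=0$ for $j\le-m$.

If $\varepsilon_0=\Delta^k\eta$ with $\eta\in\mathcal N$, then $EZ\eta_j$ is rapidly decreasing in $|j|$ for the same reason, and $(c_j)$ is its $k$th difference. As $k$ is arbitrary, summation by parts gives $\sum_jc_jp(j)=0$ for every polynomial $p$.

Define a finite signed measure $\chi$ and a function $\tilde\omega$ as follows.

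- If $\gamma=2$, let $\chi$ have mass $c_j$ at $j\in\mathbb Z$, and let $\tilde\omega=\omega$.
- If $\gamma=3/2$, let $\chi$ have mass $c_{j-m}$ at each of $\pm\sqrt j$ for $j\ge1$, and let $\tilde\omega(t)=\omega(t^2)$. This is the usual substitution from the Stieltjes moment problem.

In both cases all moments of $\chi$ vanish, and $\int_1^\infty\tilde\omega(t)t^{-2}dt=\infty$. By (7),
$$\int|y|^k\,d|\chi|\le C^{k+1}M_k,\qquad M_k=\sup_{y\ge1}y^{k+4}e^{-\tilde\omega(y)}.$$

The Denjoy–Carleman theorem [19, Theorem 19.11] states the following. Suppose that $(M_k)$ is log-convex and that $q(t)=\sup_kt^k/M_k$ satisfies $\int_1^\infty t^{-2}\log q(t)\,dt=\infty$. Then a smooth $f$ with $\|f^{(k)}\|_\infty\le C^{k+1}M_k$ and $f^{(k)}(0)=0$ for all $k\ge0$ is identically zero.

Our $(M_k)$ is log-convex. For large $t$, the convex function $\tilde\omega(e^u)$ has a supporting line of slope $\kappa\ge4$ at $\log t$. With $k=\lfloor\kappa\rfloor-4$ this gives $M_k\le t^\kappa e^{-\tilde\omega(t)}$, so $q(t)\ge t^{-5}e^{\tilde\omega(t)}$. The theorem therefore applies to the Fourier transform of $\chi$, and $\chi=0$.

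In particular $EZ\varepsilon_0=0$. As $Z$ and $m$ were arbitrary, $\varepsilon_0\in\bigcap_mH_m$. Lemma 2.5 gives $\varepsilon_0=0$, contrary to Definition 1.2. ∎

**Proof of Theorem 2.1.** Start from $\varepsilon_0$ and apply Lemma 2.2 as long as the partial sums are bounded in $L^2$. By Lemma 2.6 this stops. So $\varepsilon_0=\Delta^k\eta$ for some $k\ge0$ and some $\eta\in\mathcal N$ with $\sup_l\sigma_l=\infty$.

For large $n$, formula (1) gives $W_{ni}=0$ outside $1\le i\le n$, so $T_n=\sum_{i\in\mathbb Z}W_{ni}\varepsilon_i$. Repeated use of the fundamental theorem of calculus gives, for every integer $L\ge1$,
$$\sum_{j=0}^k(-1)^j\binom kjW_{n,i+jL}=\frac{L^k}{N^{k+1}}\int K^{(k)}\Big(\frac{nx-i+y}N\Big)\nu_{k,L}(dy),\tag{8}$$
where $\nu_{k,L}$ is a probability measure on $[-kL,1]$. Summation by parts and (8) with $L=1$ give $T_n=N^{-k-1}Z_n$, where $Z_n$ is as in Lemma 2.4 with $F=K^{(k)}$. Since $K$ is nonzero and compactly supported, $F\not\equiv0$. Lemma 2.4 completes the proof. ∎

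**Remark 2.1.** Neither smoothness nor stationarity can simply be omitted. Let $\xi_j$ be independent random signs.

(a) Let $K$ be piecewise polynomial, and let $\varepsilon_i=\Delta^k\xi_i$ with $k$ above its degree. Then $T_n$ involves a bounded number of the $\xi_j$, so the estimator stays away from normality.

(b) Suppose the errors may form a heterogeneous array, as in [6]. Let $(\varepsilon_{2j-1},\varepsilon_{2j})$ be $\xi_j$ times a unit vector orthogonal to $(W_{n,2j-1},W_{n,2j})$, except for one nonzero pair of weights, where it is parallel. These errors are bounded and 1-dependent, and $T_n$ takes only two values.

## 3. NECESSITY RESULTS

Let $\hat K$ be the Fourier transform of $K$. We add one assumption.

(A4) (a) $\Lambda=\sup_nN_{n+1}/N_n<\infty$; (b) $|\hat K(t)|\le Ce^{-c\log^2t}$ for $t\ge1$.

Part (b) holds for the bump kernel proportional to $e^{-1/(1-u^2)}$ on $(-1,1)$, whose transform is $O(e^{-c\sqrt t})$. We make no claim about the necessity of (2) for smooth kernels that violate (b).

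**Theorem 3.1.** *Assume (A1) and (A4). Let $\mu$ be positive and nonincreasing, not necessarily regular. If the series in (2) converges for $\gamma=2$, there are an i.i.d. base and a bounded error sequence with*
$$\|\varepsilon_0-E(\varepsilon_0\mid\mathcal G_{-m}^m)\|_\infty\le\mu_m\qquad(m\ge0)$$
*for which $g_n(x)$ stays away from normality. If the series converges for $\gamma=3/2$, the errors can also be taken causal.*

Adding independent layers that act at separated sample sizes is a familiar way to defeat the central limit theorem for partial sums; see Herrndorf [9] and Bradley [1]. The difficulty here is that each layer must have almost exponentially small tails and yet exceed all earlier layers by a power of $N$.

Call independent variables *$p$-sparse signs* if each equals $1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise. For a summable sequence $(c_j)$, let $c_1^*\ge c_2^*\ge\cdots$ be the decreasing rearrangement of $(|c_j|)$.

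**Lemma 3.2.** *Let $(c_j)$ be summable and nonzero, and let $J$ maximize $jc_j^*$. Let $\xi_j$ be $p$-sparse signs with $p=10^{-4}/J$. Let $R$ be symmetric and independent of $(\xi_j)$, with $\|R\|_2\le c_J^*/100$. Then $T=\sum c_j\xi_j+R$ has Kolmogorov distance at least $10^{-5}$ from every normal law.*

**Proof.** Scale so that $c_J^*=1$. Write $T=T'+T''$, where $T'$ collects the terms with the $J$ largest $|c_j|$. Then $P(T'\ne0)\le10^{-4}$. Since $c_j^*\le J/j$,
$$E(T'')^2\le p\sum_{j>J}(J/j)^2+10^{-4}\le2\cdot10^{-4}.$$
Hence $P(|T|>1/20)<0.09$. On the other hand, $T''$ is symmetric and independent of $T'$, so
$$P(T\ge1)\ge\tfrac12\cdot\tfrac12Jp(1-p)^{J-1}>2\cdot10^{-5}.$$

A normal law within distance $10^{-5}$ would give mass above $0.9$ to $[-1/20,1/20]$. Its mean and standard deviation would then both be at most $1/20$. It would also give mass above $10^{-5}$ to $[1,\infty)$, which begins at least 19 standard deviations above the mean. This is impossible. ∎

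The next lemma supplies filters that suppress low frequencies. Its first construction goes back to Ingham [11]. One-sided sequences with all moments zero are also classical [3, 12], but we need a family with a controlled modulus.

**Lemma 3.3.** *Suppose the series in (2) converges for $\gamma=2$ or for $\gamma=3/2$. There is a nondecreasing $\beta:[0,\infty)\to[0,1]$, with $\beta(1)\ge1/2$ and $\beta(t)\le Ce^{-c/\sqrt t}$, for which the following holds. For every $\delta\in(0,1]$ there is a function $B_\delta(\lambda)=\sum_mb_me^{\mathrm im\lambda}$ with real coefficients such that*
$$|b_m|\le C_\delta\,\mu_{|m|}e^{-|m|^{1/4}},\tag{9}$$
$$\tfrac12\beta\big(|\lambda|/(2\delta)\big)\le|B_\delta(\lambda)|\le\beta(|\lambda|/\delta)\qquad(|\lambda|\le\pi).\tag{10}$$
*If $\gamma=3/2$, then also $b_m=0$ for $m<0$.*

**Proof.** Put $\Omega(m)=\log^+(1/\mu_m)+m^{1/4}$. It is nondecreasing, and $\sum\Omega(m)m^{-\gamma}<\infty$. For (9) it suffices to prove $|b_m|\le e^{-\Omega(|m|)}$ for large $|m|$.

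*The case $\gamma=2$.* Let $k_l=\lceil\Omega(2^{l+1})\rceil$, so that $\sum k_l2^{-l}<\infty$. Let $X$ be a sum of independent variables, of which $k_l$ are uniform on $[-e2^{-l},e2^{-l}]$ for each $l\ge l_0$. Take $l_0$ so large that $|X|\le\delta/2$, and put
$$B_\delta(\lambda)=P\{\operatorname{dist}(\lambda+X,2\pi\mathbb Z)\ge3\delta/2\}.$$
This even function satisfies (10) with $\beta=1_{[1,\infty)}$. For $2^l\le|m|<2^{l+1}$ and $l\ge l_0$,
$$|b_m|\le|Ee^{\mathrm imX}|\le e^{-k_l}\le e^{-\Omega(|m|)}.$$

*The case $\gamma=3/2$.* Let $k_l=\lceil\Omega(4^{l+1})\rceil$ for $l\ge0$, so that again $\sum k_l2^{-l}<\infty$. Choose positive $r_l\to\infty$ with $\sum2k_lr_l2^{-l}\le1$. List the numbers $r_l2^{-l}$, each repeated $2k_l$ times, as $v_1\ge v_2\ge\cdots$. Then
$$\sum_jv_j\le1,\qquad v_j\le1/j,\qquad v_{2k_l}\ge r_l2^{-l}.$$
Put $a_j=\delta v_j$ and
$$\Psi(z)=\prod_j\frac{1-z}{1+a_j-z},\qquad \beta(t)=\prod_j(1+v_j^2/t^2)^{-1/2},\qquad\beta(0)=0.$$
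We have $\beta(1)\ge e^{-1/2}$, and $\beta(2^{-l})\le2^{-k_l}$ for large $l$. Since $k_l\ge2^{l/2}$, the function $\beta$ has the stated properties.

The function $\Psi$ is analytic off $[1,2]$. Let $b_m$, $m\ge0$, be its Taylor coefficients at $0$. To bound them, fix $k\ge1$ and $|z_0|<1$. Put $y=|1-z_0|$, and let
$$|z-z_0|\le\tfrac14\min(y,ky^2).$$
This disc misses $[1,2]$. Because $|1+a_j-z_0|\ge\max(a_j,y)$, the $j$th factor of $\Psi(z)$ has modulus at most $2y/a_j$.

Next, $w=1/(1-z)$ is within $k/3$ of $1/(1-z_0)$, so $\operatorname{Re}w\ge-k/3$. For $j>k$ we have $ka_j<1$, and the $j$th factor $(1+a_jw)^{-1}$ has modulus at most $e^{ka_j}$. Thus for every $k'\ge k$,
$$|\Psi(z)|\le e^k\prod_{j\le k'}(2y/a_j).$$

Apply Cauchy's estimate with $k'=2k$ if $ky\le1$, and with $k'=k$ otherwise. In the second case use $k!\le\prod_{k<j\le2k}a_j^{-1}$. Both cases give
$$|\Psi^{(k)}(z_0)|\le(16e)^k\prod_{j\le2k}a_j^{-1}\le(44/a_{2k}^2)^k.$$
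This holds throughout the unit disc, so it bounds the Taylor coefficients of $\Psi^{(k)}$. Hence
$$|b_m|\le\big(88/(ma_{2k}^2)\big)^k\qquad(m\ge2k).$$
For $4^l\le m<4^{l+1}$ and large $l$, take $k=k_l=o(2^l)$. Then $|b_m|\le(88/(\delta r_l)^2)^{k_l}\le e^{-\Omega(m)}$, which proves (9).

Finally, for $0<|\lambda|\le\pi$ we have $B_\delta(\lambda)=\Psi(e^{\mathrm i\lambda})$. With $y=|1-e^{\mathrm i\lambda}|\in[|\lambda|/2,|\lambda|]$,
$$|B_\delta(\lambda)|^{-2}=\prod_j(1+a_j+a_j^2/y^2).$$
So $e^{-1/2}\beta(y/\delta)\le|B_\delta(\lambda)|\le\beta(y/\delta)$. This gives (10), the case $\lambda=0$ following by continuity. ∎

Put $\hat W_n(\lambda)=\sum_jW_{nj}e^{\mathrm ij\lambda}$ and $D_n(\delta)=\sup_\lambda|B_\delta(\lambda)\hat W_n(\lambda)|$. We now show that lowering $\delta$ by a fixed factor gains a large power of $N$.

**Lemma 3.4.** *Assume (A1) and (A4). For every $\delta\in(0,1]$ there is $\delta^*\in(0,\delta)$ such that, for infinitely many $n$,*
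$$D_n(\delta^*)\ge e^{-N}\qquad\text{and}\qquad D_n(\delta^*)\ge N^{11}\sup_{\delta\le\delta'\le1}D_n(\delta').$$

**Proof.** Consider the nonincreasing function
$$\tau(t)=\sup_u\beta(|u|/t)(1+u^2)|\hat K(u)|.$$
For some $c_0>0$ and all large $t$,
$$\tfrac12e^{-t}\le\tau(t)\le e^{-c_0\log^2t}.\tag{11}$$
For the upper bound, use the decay of $\beta$ when $|u|\le\sqrt t$, and (A4)(b) otherwise. If the lower bound fails at $t$, then $|\hat K(u)|\le e^{-t}$ for $u\ge t$, so $\int_t^\infty|\log|\hat K(u)||\,u^{-2}du\ge1$. This cannot happen for arbitrarily large $t$, because $\int|\log|\hat K(u)||(1+u^2)^{-1}du<\infty$ for every nonzero compactly supported $K\in L^2$ [15, Theorem XII].

Choose $M>1$ with $15/\log M<c_0$, and put $\delta^*=\delta/(2\Lambda M)$. We claim that, for infinitely many $n$,
$$\tau(2N\delta^*)\ge N^{14}\tau(N\delta).\tag{12}$$
Suppose not. For large $t$, let $n$ be the first index with $N\delta\ge t$. Then $N\delta\le\Lambda t$, and
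$$\tau(t)\ge\tau(N\delta)\ge N^{-14}\tau(t/M)\ge t^{-15}\tau(t/M).$$
Iteration gives $\log(1/\tau(t))\le(15/\log M+o(1))\log^2t$, contradicting (11). This proves the claim.

By Poisson summation, $\hat W_n(\lambda)$ is a sum over $l\in\mathbb Z$ of terms of modulus
$$|\hat\nu(\lambda+2\pi l)|\,|\hat K(N(\lambda+2\pi l))|.$$
Since $\beta(1)\ge1/2$,
$$(1+u^2)|\hat K(u)|\le2\tau(N\delta)\qquad(|u|\ge N\delta).\tag{13}$$
So, for $|\lambda|\le\pi$ and $N\ge1$, the terms with $l\ne0$ total at most $\tau(N\delta)$. Together with (10), this gives $D_n(\delta')\le2\tau(N\delta)$ for all $\delta'\in[\delta,1]$.

For a large $n$ satisfying (12), choose $u$ with
$$\beta\big(|u|/(2N\delta^*)\big)(1+u^2)|\hat K(u)|\ge\tfrac12N^{14}\tau(N\delta).$$
By (13), $|u|<N\delta$. At $\lambda=u/N$ we have $|\hat\nu(\lambda)|\ge1/2$, and $1+u^2\le2N^2$. Hence (10) gives
$$D_n(\delta^*)\ge(N^{12}/16-1)\tau(N\delta)\ge2N^{11}\tau(N\delta).$$
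This proves the second assertion, and the first follows from (11). ∎

**Proof of Theorem 3.1.** We take
$$\varepsilon_i=\sum_{k\ge1}\theta_k\sum_mb^{(k)}_m\xi^{(k)}_{i-m}.\tag{14}$$
Here $b^{(k)}_m$ are the coefficients of $B_{\delta_k}$, and the $\xi^{(k)}_j$ are $p_k$-sparse signs, independent over $k$ and $j$. The base is $V_j=\sum_k4^{-k}\xi_j^{(k)}$. It is i.i.d., and $V_j$ determines every $\xi^{(k)}_j$.

Layer $k$ contributes to $T_n$ the amount
$$T_n^{(k)}=\theta_k\sum_jc_j\xi_j^{(k)},\qquad c_j=\sum_mb_m^{(k)}W_{n,j+m}.$$
The Fourier series of $(c_j)$ has modulus $|B_{\delta_k}\hat W_n|$. Write $w_n=(\sum_iW_{ni}^2)^{1/2}$. Whatever $p_k$ is, the triangle inequality and Parseval's identity give
$$\sum_j|c_j|\ge D_n(\delta_k),\qquad \|T_n^{(k)}\|_2\le\theta_k\min\{D_n(\delta_k),w_n\}.\tag{15}$$

We choose $\delta_k,\theta_k,p_k$, sample sizes $n_k$ and numbers $u_k>0$ inductively, starting from $\delta_0=1$ and $n_0=0$. At stage $k$, let $\delta_k$ be the $\delta^*$ of Lemma 3.4 for $\delta=\delta_{k-1}$. By (9), we can choose $0<\theta_k\le2^{-k}$ so that
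$$\theta_k\sum_{|j|\ge m}|b_j^{(k)}|\le2^{-k}\mu_m\quad(m\ge0),\qquad \theta_kw_{n_l}\le2^{-k}u_l/200\quad(1\le l<k).\tag{16}$$

Let $n$ run through the infinite set given by Lemma 3.4. The weights vanish for $|i-nx|>N+1$, and $\sum_i|W_{ni}|\le C$. Hence (9) gives $|c_j|\le C_k\exp\{-(|j-nx|/2)^{1/4}\}$ when $|j-nx|\ge4N$. It follows that $c_j^*\le C_k\exp(-j^{1/4}/2)$ for $j\ge9N$, and so
$$\sum_{j>N^5}jc_j^*=o(N^{-5}e^{-N}).$$
Since $\sum_jc_j^*\ge D_n(\delta_k)\ge e^{-N}$, for large $n$ we have $c_1^*\ge D_n(\delta_k)/(2N^5)$. A maximizer $J$ of $jc_j^*$ must then satisfy $J\le N^5$. Therefore
$$c_J^*\ge\frac{c_1^*}J\ge\frac{D_n(\delta_k)}{2N^{10}}\ge\frac N2\sup_{\delta_{k-1}\le\delta'\le1}D_n(\delta')\ge\frac N2\sum_{l<k}\|T_n^{(l)}\|_2,$$
where the last step uses (15) and $\sum\theta_l\le1$. Fix such an $n=n_k>n_{k-1}$ with $N\ge400/\theta_k$. Put $u_k=\theta_kc_J^*$ and $p_k=10^{-4}/J$. This completes stage $k$.

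By the first part of (16), the series (14) converges absolutely, $|\varepsilon_i|\le\mu_0$, and the required approximation bound holds. The errors are stationary and centered, with positive variance. They are causal when the filters are one-sided.

At $n=n_k$, the earlier layers contribute at most $u_k/200$ in $L^2$, by the choice of $n_k$. So do the later layers, by the second part of (16). Their sum is symmetric and independent of layer $k$. Lemma 3.2 shows that every $T_{n_k}$ has Kolmogorov distance at least $10^{-5}$ from all normal laws. ∎

A simpler version of the construction deals with the mixing rate.

**Theorem 3.5.** *Assume (A1) and (A4)(a). Let $\bar\alpha_m$ be positive and nonincreasing, but not rapidly decreasing. There is a bounded error sequence whose own mixing coefficients satisfy $\alpha_m\le\bar\alpha_m$ for all $m\ge1$, and for which $g_n(x)$ stays away from normality.*

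**Proof.** Choose an integer $q\ge3$ such that $\bar\alpha_m\ge m^{2-q}$ for infinitely many $m$. Use (14), where $b^{(k)}$ is now the coefficient sequence of $(1-z^{L_k})^q$. At stage $k$, first choose $0<\theta_k\le2^{-k}$ with $2^q\theta_kw_{n_l}\le2^{-k}u_l/200$ for $l<k$.

Let $m$ run through the above infinite set. Put $L=\lfloor m/q\rfloor$, and let $n$ be the first index with $N\ge m^q$, so that $N\le\Lambda m^q$. The coefficients $c_j$ of the new layer are given by (8), with order $q$. At most $CN$ of them are nonzero, and all are at most $CL^qN^{-q-1}$ in modulus. Since $L/N\to0$, at least $cN$ of them exceed $cL^qN^{-q-1}$ in modulus. A maximizer $J$ of $jc_j^*$ therefore satisfies
$$J\ge cN,\qquad c_J^*\ge cL^qN^{-q-1}.$$

By (8), the earlier layers, whose lags are fixed, contribute $O(N^{-q-1/2})$ in $L^2$. This is $o(c_J^*)$, because $L^qN^{-1/2}\to\infty$. Also $p=10^{-4}/J$ satisfies $mp\le Cm^{1-q}=o(\bar\alpha_m)$.

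Fix $m=m_k$, with the resulting $L_k$, $n_k>n_{k-1}$, $p_k$ and $u_k=\theta_kc_J^*$, so large that the earlier layers contribute at most $u_k/200$ and $m_kp_k\le2^{-k}\bar\alpha_{m_k}$. Then $|\varepsilon_i|\le2^q$, and Lemma 3.2 applies at each $n_k$ as before.

It remains to bound $\alpha_d$ for $d\ge1$. In $(\varepsilon_i)_{i\ge d}$, replace by zero every $\xi_j^{(k)}$ with $j\le0$. The resulting sequence is independent of $(\varepsilon_i)_{i\le0}$. It differs from the original with probability at most
$$\sum_{k:\,m_k\ge d}m_kp_k\le\bar\alpha_d.$$
Hence $\alpha_d\le\bar\alpha_d$. ∎

**Corollary 3.6.** *Assume (A1) and (A4). Let $\mu$ be regular, and let $\bar\alpha_m$ be positive and nonincreasing.*

*(i) The estimator is asymptotically normal for every $\mu$-NED error sequence on every $\phi$-mixing base if and only if (2) holds with $\gamma=2$. The same is true with i.i.d. bases in place of $\phi$-mixing ones.*

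*(ii) It is asymptotically normal for every $\mu$-NED error sequence on every base with $\alpha_m=O(\bar\alpha_m)$ if and only if (2) holds with $\gamma=2$ and $\bar\alpha_m$ is rapidly decreasing.*

*(iii) If only causal errors are allowed, (i) and (ii) hold with $\gamma=3/2$.*

**Proof.** Combine Theorems 2.1, 3.1 and 3.5. An i.i.d. base belongs to each of the classes. The errors of Theorem 3.5, taken as their own base, are causal and $\mu$-NED for every $\mu$. ∎

**Example 3.1.** Take the bump kernel, $h_n=n^{-1/5}$ and $\phi$-mixing bases. Corollary 3.6 gives the exact ranges in which normality is guaranteed, for $a>0$ and real $b$.

| $\mu_m$ for large $m$ | General errors | Causal errors |
|---|---|---|
| $m^{-a}$ | never | never |
| $\exp(-m^a)$ | $a\ge1$ | $a\ge1/2$ |
| $\exp(-\sqrt m/\log^bm)$ | never | $b\le1$ |
| $\exp(-m/\log^bm)$ | $b\le1$ | always |

Here $N=n^{4/5}$, $\max_i|W_{ni}|=O(1/N)$ and $\sum_iW_{ni}^2\sim N^{-1}\int K^2$. The weight conditions of [6, Theorem 3.1] therefore hold, with the exponent called $\alpha$ there equal to $4/5$. For $\mu_m=\exp(-m^{1/3})$, our Theorem 3.1 gives bounded, identically distributed, causal errors that are near epoch dependent of every polynomial size on an i.i.d. sequence. They satisfy the remaining hypotheses of Fan's theorem and violate its conclusion.
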